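# The communication cost of selecting rank revealing pivots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the communication needed to select k rank revealing pivots of an m × n matrix distributed over P processors, in exact arithmetic. We introduce an algorithm that uses shared random numbers to select k columns and k rows, for any data layout. It needs O(k² log k + k log³(mn)) words per processor with O(log P) messages, or O(k² + k log³(mn)) words with O(log\* k · log P) messages. With probability at least 0.7, the columns satisfy the singular value bounds of strong rank revealing QR with f = 2.

We prove that Ω(k²) words are necessary on any grid of two or more processors with blocks of size at least 2k × 2k. This holds for every randomized algorithm built from the four arithmetic operations and comparisons, even if it only returns the indices of independent columns. In this setting the cost is therefore Θ(k²) once k ≥ log³(mn).

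Deterministic algorithms need more. For n × n matrices, P ≥ 128 and 2 ≤ k ≤ n/(2√P), they exchange Ω(kn/√P) words in every balanced layout. We also give a 4 × 5 counterexample to the bounds stated by Beaupère and Grigori for tournament pivoting on blocks of rows.

## 1 Introduction

We consider the approximation of a large distributed matrix $A\in\mathbb R^{m\times n}$ from a few of its columns and rows. Given a set $J$ of $k$ independent columns and a permutation $\Pi$ that moves them to the front, write

$$A\Pi=\begin{bmatrix}Q_1&Q_2\end{bmatrix}\begin{bmatrix}R_{11}&R_{12}\\&R_{22}\end{bmatrix},\qquad R_{11}\in\mathbb R^{k\times k}. \tag{1}$$

The rank $k$ approximation associated with $J$ is $Q_1Q_1^TA$. Strong rank revealing QR (strong RRQR) [19] with parameter $f>1$ finds $J$ such that, for all admissible $i$ and $j$,

$$\sigma_i(A)\le F\,\sigma_i(R_{11}),\qquad \sigma_j(R_{22})\le F\,\sigma_{k+j}(A), \tag{2}$$

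with $F=\sqrt{1+f^2k(n-k)}$. These are the spectrum preserving and kernel approximation properties. If a set $I$ of $k$ rows is selected as well, one obtains the CUR approximation

$$A_{\rm CUR}=A[:,J]\,A[I,J]^{-1}A[I,:].$$

Its two long factors are parts of $A$ and can stay where they are. Hence the communication needed to build it is essentially that of finding $I$ and $J$.

There are several ways to select pivots in parallel. Tournament pivoting [10, 17] applies strong RRQR along a reduction tree, and moves candidate columns between processors. Sketch based methods [8, 14, 15, 18] pivot on a matrix with at least $k$ rows and $n$ columns. On a $P_r\times P_c$ grid with $P_r\ge2$, forming this matrix costs at least of order $kn/P_c$ words per processor. In both cases the cost grows with the size of $A$.

Beaupère and Grigori [5] proposed a way around this for matrices partitioned into blocks of rows. In their strategy 1Dr-TP, each block nominates $k$ column indices, and only indices and small triangular factors are exchanged. The cost is $O(k^2\log^2P_r)$ words, whatever $m$ and $n$ are. They build on it the algorithm QRTP for two-dimensional grids, and they ask whether rows can be selected together with columns. Their work raises the question addressed here: can rank revealing pivots be found at the cost of communicating a $k\times k$ matrix?

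We show that this is possible with randomization, impossible without it, and optimal. Words are counted per processor, in exact arithmetic and for the worst input, and shared random numbers are free (section 2.3).

- **Deterministic selection.** 1Dr-TP does not satisfy (2) for any $F$ that depends only on the dimensions and on $f$ (Proposition 1). No deterministic repair has the same cost. On blocks of at least $k$ rows, finding $k$ independent columns already takes $(k-1)(n-k)$ words. A corresponding bound holds for every balanced layout (Theorem 1).

- **Randomized selection.** We introduce volume sampling pivoting (VSP), which works for every layout. Up to a small failure probability and a factor close to 1, it returns $(I,J)$ with probability proportional to $\det(A[I,J])^2$. For $1\le t\le\log^*k$, its cost is
$$\#messages=O(t\log P),\qquad \#words=O\big(k^2\log^{(t)}k+k\log^3(mn)\big), \tag{3}$$
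where $\log^{(t)}$ is the $t$ times iterated logarithm (Theorem 3). With constant probability it attains the bounds (2) of strong RRQR, and similar bounds for $A_{\rm CUR}$ (Corollary 1).

- **Optimality.** On grids of $P\ge2$ processors with blocks of size at least $2k\times2k$, every randomized algorithm that uses $+,-,\times,\div$ and comparisons needs $\Omega(k^2)$ words, however many messages it sends (Theorem 4). VSP is such an algorithm, and matches this bound when $k\ge\log^3(mn)$.

The closest earlier algorithms come from data streams. Mahabadi, Razenshteyn, Woodruff and Zhou [22] select $k$ noisy columns from a linear sketch of size ${\rm poly}(m,k,\log n)$, and lose a factor $16(k+1)!$ in the squared Frobenius error. Munteanu and Omlor [23] sample by leverage scores from such a sketch. Combining these samplers with a sketch of the rows would also remove the polynomial dependence on the dimensions. VSP adds the volume sampling law, the selection of rows, and a leading term $k^2$ free of logarithms.

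Earlier lower bounds are of a different nature. Those of [3] concern algorithms that perform a prescribed pattern of operations, and those of [6] concern algorithms that deliver the columns themselves. Ours apply when the output is only a list of indices. We use the model of real valued messages of Abelson [1]. In that model Luo and Tsitsiklis [21] proved a quadratic bound for computing an entry of an inverse, for a restricted class of deterministic protocols. Theorem 4 is obtained by reducing a pivoting algorithm to a finite field and applying a theorem of Sherstov and Storozhenko [25].

Section 2 gives the background and the model. Section 3 treats deterministic selection. Section 4 introduces VSP and proves its approximation properties. Section 5 gives its parallel cost and the matching lower bound.

## 2 Notation and background

### 2.1 Notation

- $A[I,J]$ is the submatrix with rows $I$ and columns $J$, and $\mathcal I$ is the identity. We assume $m,n\ge2$.
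- $A_{opt,k}$ is the truncated SVD of rank $k$, and $s_k(A)$ is the $k$th elementary symmetric function of the $\sigma_i^2(A)$.
- A Gaussian matrix has independent standard normal entries.
- $L_0=k$ and $L_{a+1}=\max(1,\ln L_a)$. We write $\log^{(a)}k=L_a$, and $\log^*k$ is the least $a\ge1$ with $L_a=1$.

### 2.2 Background on strong RRQR and volume sampling

For a matrix of rank at least $k$ and sets of size $k$, define

$$\mu_A(J)=\frac{\det(A[:,J]^TA[:,J])}{s_k(A)},\qquad \nu_A(I,J)=\frac{\det(A[I,J])^2}{s_k(A)}.$$

By the Cauchy–Binet formula these are probability distributions, and

$$\nu_A(I,J)=\mu_A(J)\,\mu_{A[:,J]^T}(I)=\mu_{A^T}(I)\,\mu_{A[I,:]}(J). \tag{4}$$

The next lemma collects results and arguments from [19], [13] and [26].

**Lemma 1.** *Let $\Phi=\|R_{11}^{-1}R_{12}\|_F^2+\|R_{11}^{-1}\|_F^2\|R_{22}\|_F^2$. Then (2) holds with $F=\sqrt{1+\Phi}$. If $(I,J)$ has law $\nu_A$, then $\mathbb E\Phi\le k(n-k)$ and*

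$$\mathbb E\|R_{22}\|_F^2\le(k+1)\|A-A_{opt,k}\|_F^2,\qquad \mathbb E\|A-A_{\rm CUR}\|_F^2\le(k+1)^2\|A-A_{opt,k}\|_F^2 .$$

*Proof.* Let $R$ be the right factor in (1), $T=R_{11}^{-1}R_{12}$ and $\alpha=\|R_{11}^{-1}\|_2\|R_{22}\|_2$. Reading $R_{22}/\alpha$ as zero if $\alpha=0$, we have

$$R=\begin{bmatrix}R_{11}&\\&R_{22}/\alpha\end{bmatrix}\begin{bmatrix}\mathcal I&T\\&\alpha\mathcal I\end{bmatrix},\qquad \begin{bmatrix}\alpha R_{11}&\\&R_{22}\end{bmatrix}=R\begin{bmatrix}\alpha\mathcal I&-T\\&\mathcal I\end{bmatrix}.$$

In both block diagonal matrices, the first block carries the $k$ largest singular values. Both right factors have squared norm at most $1+\|T\|_2^2+\alpha^2\le1+\Phi$. This proves (2).

By [19, Lemma 3.1], $\Phi$ is the sum of $\mu_A(J')/\mu_A(J)$ over the $k(n-k)$ sets $J'$ obtained from $J$ by one exchange. Averaging over $J$ gives $\mathbb E\Phi\le k(n-k)$. The last two bounds are the main results of [13] and [26]. □

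We also use a Chernoff bound. If $X$ is a sum of independent variables in $[0,1]$, then $\mathbb Ee^X\le e^{2\mathbb EX}$, so

$$\Pr(X>2\,\mathbb EX+\lambda)\le e^{-\lambda}. \tag{5}$$

### 2.3 Model of parallel computation

A *layout* assigns each entry of $A$ to one processor. It is *balanced* if every processor holds between $mn/(2P)$ and $2mn/P$ entries.

Each processor runs a sequential program with real constants, the operations $+,-,\times,\div$, sign tests, and messages to or from a named processor. A word is one real number or one index. An algorithm halts on every input, including rank deficient ones, and one processor outputs a set $J$ of $k$ indices.

The *path* of an input is the sequence of instructions and test outcomes on all processors. There are countably many paths, and the path determines $J$.

A randomized algorithm is a distribution over deterministic ones. In other words, the processors share their random numbers at no cost.

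We denote by $\#words$ the largest number of words sent and received by a processor, over all inputs and random choices. Messages are counted along the critical path. A *reduction* of length $w$ combines vectors of $w$ words along a binary tree and broadcasts the result. It costs $O(\log P)$ messages and $O(w)$ words per processor.

## 3 Tournament pivoting and other deterministic strategies

### 3.1 Tournament pivoting for 1D block row partitioned matrices

For $A=[A_1;A_2]$, 1Dr-TP selects $k$ columns of each block by strong RRQR, and then selects $k$ columns of $A$ among those nominated. Let $k=2$, $x=1/(2f)$, $\eta>0$ and

$$A_1=\begin{bmatrix}1&1&1&1&x\\ \eta&-\eta&0&0&0\end{bmatrix},\qquad A_2=\begin{bmatrix}1&1&1&1&-x\\0&0&\eta&-\eta&0\end{bmatrix}.$$

**Proposition 1.** *For this matrix, the selection of 1Dr-TP violates both inequalities in (2) whenever $F<x/\eta$.*

*Proof.* In each block, column 5 is $\pm x$ times another column. Exchanging the two multiplies the volume by $2f>f$, so neither block nominates column 5.

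Rows 2 and 4 of $A$ form a matrix of norm $\sqrt2\eta$. Removing them leaves a matrix of rank two whose first four columns have rank one. Hence $\sigma_3(A)\le\sqrt2\eta$ and $\sigma_2(R_{11})\le\sqrt2\eta$.

Rows 1 and 3 have singular values $\sqrt8$ and $\sqrt2x$, so $\sigma_2(A)\ge\sqrt2x$. Column 5 of $A$ is orthogonal to the other four, so $\|R_{22}\|_2\ge\sqrt2x$. □

Letting $\eta\to0$ contradicts Theorem 4 and equation (5) of [5]. The blocks may nominate the disjoint pairs $\{1,2\}$ and $\{3,4\}$, which have maximal volume. The proof in [5] treats $\tilde Q_\ell^T\tilde Q_\ell$ as the identity after its equation (12), although $\tilde Q_\ell$ is only a block of rows of an orthogonal matrix. The example does not affect tournaments on blocks of columns.

### 3.2 A lower bound for all deterministic strategies

In the example, each block is close to rank one, and the second singular value comes from a disagreement between the blocks. We now show that locating such a disagreement is expensive. In this section, square roots are allowed as additional operations.

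**Theorem 1.** *Let $2\le k\le\min(m,n)$. Consider a deterministic algorithm that returns $k$ independent columns whenever ${\rm rank}(A)\ge k$.*

*(a) On a $P_r\times P_c$ grid of equal blocks with $P_r\ge2$ and $m/P_r\ge k$,*
$$\#words\ge(k-1)(n/P_c-k).$$

*(b) For every balanced layout with $P\ge128$, $m\ge8k$ and $n\ge16k$,*
$$\#words\ge\frac1{144}\min\Big\{\frac{mn}P,\ (k-1)\sqrt{\frac{mn}P},\ (k-1)\min(m,n)\Big\}.$$

The hypothesis holds for any algorithm that guarantees (2) with a finite $F$.

*Proof.* Let $r=k-1$, and consider inputs $UV^T$ with $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$. The pairs $(U,V)$ that follow a given path form a semialgebraic set. One of these countably many sets has positive measure, and therefore contains an open ball $\mathcal B$. We shrink $\mathcal B$ so that all $r\times r$ minors of $U$ and $V$ are nonzero on it. Let $J$ be the output on $\mathcal B$.

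Fix a processor and let $D$ be its set of entries. The $w$ words that it sends and receives define a continuous map $\psi:\mathcal B\to\mathbb R^w$.

Take two points of $\mathcal B$ with the same image under $\psi$, and let $A=UV^T$ and $A'$ be the corresponding matrices. Let $E$ equal $A'-A$ on $D$ and zero elsewhere. We claim:

$$\text{if } E[:,J]=0 \text{ and every column of } E \text{ has at least } r \text{ zeros, then } E=0. \tag{6}$$

Indeed, run the algorithm on $A+E$. By induction on the messages, our processor behaves as on $A'$ and all others behave as on $A$. The output is therefore $J$. Since $(A+E)[:,J]=A[:,J]$ has rank $r$, the hypothesis forces ${\rm rank}(A+E)=r$. Thus all columns of $E$ lie in ${\rm range}(U)$. A vector of ${\rm range}(U)$ with $r$ zeros is zero, which proves (6).

Let $d_j$ be the number of entries of $D$ in column $j$. Let $a_i$ and $b_i$ be the numbers of entries of $D$ in row $i$ that lie inside and outside the columns $J$, respectively.

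*Varying $V$.* Fix $U$. For each $j\notin J$ with $d_j\le m-r$, let row $j$ of $V$ move along a subspace of dimension $\min(d_j,r)$. We choose this subspace so that the row is determined by the entries of $D$ in column $j$. The other rows stay fixed. Two distinct members of this family give a matrix $E\ne0$ that satisfies the premises of (6). Hence $\psi$ is injective on the family, and invariance of domain gives

$$w\ge\sum_{j\notin J,\ d_j\le m-r}\min(d_j,r). \tag{7}$$

This proves (a).

*Varying $U$.* Fix $V$, and fix the rows of $U$ in a set $I_0$ of size $r$. For $i\notin I_0$, the linear map from row $i$ of $U$ to the entries of $D$ in row $i$ has rank $\min(r,a_i+b_i)$. Its part in the columns $J$ has rank $\min(r,a_i)$. So there is a subspace of dimension $\min(b_i,(r-a_i)_+)$ on which this part vanishes and the whole map is injective. Let row $i$ move along this subspace. Now $E$ vanishes on the rows $I_0$, so (6) applies again, and

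$$w\ge\sum_{i\notin I_0}\min\big(b_i,(r-a_i)_+\big). \tag{8}$$

*Counting.* For (b), choose a processor with at most $mk/P\le|D|/8$ entries in the columns $J$. Let $I_0$ be the $r$ rows with the fewest entries of $D$. They contain at most $|D|/8$ entries. At least $3|D|/4$ entries of $D$ thus lie outside $I_0$ and $J$, and we count these.

By (7), at most $w$ of them are in columns with $d_j\le r$. The other columns outside $J$ number at most $w/r+4n/P$, since at most $2|D|/m$ columns have $d_j>m-r$.

By (8), at most $w$ of them are in rows with $a_i,b_i\le r/2$. The other rows outside $I_0$ number at most $2w/r+4m/P$, since at most $2mk/(rP)$ rows have $a_i>r/2$. Therefore

$$\tfrac34|D|\le2w+\Big(\frac wr+\frac{4n}P\Big)\Big(\frac{2w}r+\frac{4m}P\Big).$$

As $P\ge128$, we have $16mn/P^2\le|D|/4$, and so

$$\frac{mn}{4P}\le2w+2\Big(\frac wr\Big)^2+\frac wr\cdot\frac{4m+8n}P .$$

One of the three terms on the right is at least $mn/(12P)$, which gives (b). □

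## 4 Randomized pivoting for arbitrarily partitioned matrices

We only assume that $A=\sum_pA^{(p)}$, where processor $p$ holds $A^{(p)}$. This covers every layout. Any $w$ linear functions of $A$ known to all processors can then be evaluated by one reduction of length $w$.

Throughout this section $\varepsilon,\delta\in(0,1)$ are fixed, and the constants in $O(\cdot)$ may depend on them. We set $\lambda=\ln(10k/\delta)=O(L_1)$. An algorithm that aborts returns arbitrary indices.

### 4.1 Volume sampling for matrices with k rows

Let $Y\in\mathbb R^{k\times n}$ have rank $k$ and columns $y_j$. Our first goal is to sample from $\mu_Y$.

Randomly pivoted QR on a matrix $B$ selects columns one at a time. It picks $b_j$ with probability proportional to $\|\mathcal Pb_j\|^2$, where $\mathcal P$ projects onto the orthogonal complement of the columns already selected. If the rows of $B$ are an orthonormal basis of the row space of $Y$, the selected set has law $\mu_Y$ [20, 15].

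However, orthonormalization needs $YY^T$, which is not a linear function of the distributed data. The next lemma shows that a Gaussian preconditioner can replace it with no error at all.

**Lemma 2.** *Let $\Omega\in\mathbb R^{n\times q}$ be Gaussian with $q\ge k$, and let $W=\sqrt q\,(Y\Omega)^+$. Averaged over $\Omega$, the set selected by $k$ steps of randomly pivoted QR on $B=WY$ has law exactly $\mu_Y$.*

*Proof.* Write $Y=MV$ with $M$ invertible and $VV^T=\mathcal I$. Then $\Gamma=V\Omega$ is a $k\times q$ Gaussian matrix, and $B=CV$ with $C=\sqrt q\,\Gamma^+$. For every orthogonal matrix $O$, the matrices $CO$ and $C$ have the same law.

Dependent columns are never selected. Fix an ordered list $J$ of $k$ independent columns, and let $V[:,J]=OR$ be a QR factorization. Given $C$, this list is selected with probability

$$\frac{\det(B[:,J]^TB[:,J])}{\prod_{a=0}^{k-1}\|\mathcal P_aB\|_F^2}=\det(V[:,J])^2\ \frac{\det((CO)^TCO)}{\prod_{a=0}^{k-1}\|\mathcal P_aCO\|_F^2}.$$

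Here $\mathcal P_a$ projects out the first $a$ columns of $B[:,J]=COR$. They span the same space as the first $a$ columns of $CO$. The last fraction is thus a fixed function of $CO$, and its expectation does not depend on $J$. So the probability of the list is proportional to $\det(V[:,J])^2=\mu_Y(J)$. □

We take $q=\lceil4(\sqrt k+\sqrt{2\lambda+2})^2\rceil=O(k)$. The singular values of $\Gamma$ are within $\sqrt k+x$ of $\sqrt q$, except with probability $2e^{-x^2/2}$ [9]. Hence, except with probability $e^{-\lambda}$, the singular values of $C$ lie in $[1/2,2]$. We call this event $\mathcal G$. On $\mathcal G$, whenever $r$ pivots remain to be selected,

$$r/4\le\|\mathcal PB\|_F^2\le4r. \tag{9}$$

To select many pivots with a few reductions, we run randomly pivoted QR in continuous time. This is a form of the rejection sampling of [11, 4].

During a *phase* of length $\Delta$, each column receives an independent Poisson process of unit intensity on $[0,\Delta]\times(0,\infty)$. The two coordinates of a point are its time and its height. As time runs, column $j$ is selected if one of its points has height at most the current value of $\|\mathcal Pb_j\|^2$. Thus column $j$ is selected at rate $\|\mathcal Pb_j\|^2$, and the sequence of pivots is that of randomly pivoted QR.

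Let $x_j=\mathcal Pb_j$ at the start of the phase, and let $h_j$ be the lowest height of a point of column $j$. The $h_j$ are independent exponential variables of rate $\Delta$. Residuals only decrease, so column $j$ can be selected during the phase only if

$$u_j=\|x_j\|^2/h_j\ge1 .$$

Algorithm 1 finds these columns by hashing. The combination of random scaling and hashing comes from data stream algorithms [7, 2, 22, 23]. Its parameters are

$$\theta=\tfrac1{320},\qquad N=8r\Delta/\theta+\lambda,\qquad \Lambda=2+8r\Delta\ln n+\lambda .$$

---

**Algorithm 1** One phase of randomly pivoted QR

**Require:** distributed $Y$; on all processors, $W$, $\Delta$, and the span $S$ of the selected columns of $Y$, with $\dim S=k-r$

1. Repeat $\lceil6(\ln n+\lambda)\rceil$ times independently, within one reduction: assign the columns uniformly at random to $\lceil10\Lambda/\theta\rceil$ buckets, draw Gaussian vectors $\gamma_j\in\mathbb R^q$, and compute the sum of $\gamma_j^Tx_j/\sqrt{h_j}$ over each bucket.
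2. Let $\mathcal L$ be the set of columns whose bucket sum has absolute value at least $1/4$ in more than half of the repetitions. Each processor examines at most $\lceil n/P\rceil$ indices, and a reduction merges the lists. Abort as soon as a list exceeds $N$ indices.
3. Choose $K_S\in\mathbb R^{r\times k}$ with kernel $S$, and compute $K_SY[:,\mathcal L]$ by a reduction.
4. On every processor, run the phase on the columns in $\mathcal L$ and update $S$.

**Ensure:** the pivots selected during the phase

---

Step 4 needs no other data. The matrix $\mathcal PW$ is determined by $S$ and $W$, and it vanishes on $S$. So $K_Sy_j$ determines both $x_j$ and $S+{\rm span}(y_j)$.

**Lemma 3.** *Algorithm 1 performs three reductions of total length $O(rN+N\log^2n)$. Conditionally on $\mathcal G$ and on the earlier phases, it reproduces the phase exactly, except with probability $3e^{-\lambda}$.*

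*Proof.* The length follows from $\Lambda=O(N\log n)$ and $\lambda=O(\log n)$.

For $z>0$ we have $\Pr(u_j\ge z)\le\Delta\|x_j\|^2/z$. Integrating gives $\mathbb E\min(u_j,1)\le1/n+\Delta\|x_j\|^2\ln n$. By (9) and (5), except with probability $2e^{-\lambda}$,

$$\sum_j\min(u_j,1)\le\Lambda,\qquad \#\{j:u_j\ge\theta\}\le N .$$

Fix heights for which both bounds hold. Given the assignment to buckets, each bucket sum is a centered normal variable whose variance is the sum of the $u_j$ in the bucket.

*Case 1: $u_j\ge1$.* The variance in the bucket of $j$ is at least 1. Its sum reaches $1/4$ in absolute value with probability at least $0.8$.

*Case 2: $u_j<\theta$.* The sum of $\min(u_i,1)$ over the other columns in the bucket has mean at most $\theta/10$. It is below $\theta$ with probability at least $0.9$, and then the variance is below $2\theta$. By Chebyshev's inequality, the bucket sum reaches $1/4$ in absolute value with probability at most $0.1+32\theta=0.2$.

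By Hoeffding's inequality, the majority is wrong for a given column with probability at most $\exp(-0.18\cdot6(\ln n+\lambda))\le e^{-\lambda}/n$. If it is never wrong, then $\{j:u_j\ge1\}\subseteq\mathcal L\subseteq\{j:u_j\ge\theta\}$. In that case there is no abort, and every column that can be selected is in $\mathcal L$. □

A single phase of length $O(\log k)$ suffices to find all pivots. We can save words by starting with short phases, since later candidates are sent in dimension $r$ instead of $k$. Similar schedules of iterated logarithms appear in protocols for sparse set disjointness [24].

---

**Algorithm 2** Volume sampling for a matrix with $k$ rows

**Require:** distributed $Y\in\mathbb R^{k\times n}$, integer $1\le t\le\log^*k$

1. Compute $Y\Omega$ by a reduction. Abort if its rank is less than $k$, and otherwise form $W$.
2. For $a=1,\dots,t$, while the number $r$ of missing pivots is positive:
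   - abort if $a\ge2$ and $r>2k/L_{t+1-a}+\lambda$;
   - run Algorithm 1 with $\Delta_a=4L_{t+1-a}$ if $a<t$, and with $\Delta_t=4(L_1+\lambda)$ if $a=t$.
3. Abort if pivots are still missing.

**Ensure:** indices of $k$ columns of $Y$

---

**Theorem 2.** *Algorithm 2 performs at most $3t+1$ reductions, of total length $O(k^2L_t+k\log^3n)$. If $Y$ has rank $k$, its output coincides with a sample from $\mu_Y$ with probability at least $1-\delta/2$.*

*Proof.* Consider the exact process driven by the same $\Omega$ and the same Poisson points, and continued after the last phase if necessary. By Lemma 2, its output has law $\mu_Y$.

On $\mathcal G$, by (9), the next pivot arrives at rate at least $r/4$. The number of pivots missing at time $\tau$ is therefore stochastically dominated by the number of survivors among $k$ independent exponential lifetimes of rate $1/4$. This is a binomial variable of mean $ke^{-\tau/4}$.

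At the start of phase $a\ge2$ we have $\tau\ge\Delta_{a-1}\ge4\ln L_{t+1-a}$. By (5), the test on $r$ fails with probability at most $e^{-\lambda}$. After the last phase, a pivot is missing with probability at most $ke^{-\Delta_t/4}\le e^{-\lambda}$. Adding the failure of $\mathcal G$ and those of Lemma 3, the algorithm differs from the exact process with probability at most $(4t+1)e^{-\lambda}\le5ke^{-\lambda}=\delta/2$.

We now count words. Step 1 has length $kq=O(k^2)$. In the first phase, $r=k$ and $N=O(kL_t)$. In phase $a\ge2$, let $b=t+1-a$. Then $\Delta_a=O(L_b)$, and $r=O(k/L_b)$ because $\lambda L_b=O(k)$. Hence $N=O(k)$ and $rN=O(k^2/L_b)$.

For $1\le b<\log^*k$ we have $L_{b-1}=e^{L_b}\ge2L_b$, so $\sum_{b=1}^{t-1}1/L_b\le2$. By Lemma 3 the total length is $O(k^2L_t+k(L_t+t)\log^2n)$, and $L_t+t=O(\log n)$. □

### 4.2 VSP algorithm

It remains to reduce a general matrix to one with $k$ rows. Random projections were used to approximate determinantal distributions in [16]. We need a pointwise statement with only $O(k)$ rows, which holds after averaging over the projection.

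**Lemma 4.** *Let $M$ have rank at least $k$, let $H$ be Gaussian with $\ell\ge k+4$ columns, and let $\kappa=\exp(4k/(\ell-k-3))$. For every $J$,*

$$\kappa^{-1}\mu_M(J)\le\mathbb E\,\mu_{H^TM}(J)\le\kappa\,\mu_M(J).$$

*Proof.* Dependent sets have probability zero on both sides, so we only consider independent sets. Let $Q_J$ be an orthonormal basis of the range of $M[:,J]$, and let $X_J$ be $\det(Q_J^THH^TQ_J)$ divided by its mean. Then

$$\mu_{H^TM}(J)=\mu_M(J)\,X_J/\bar X,\qquad \bar X=\sum_{J'}\mu_M(J')X_{J'} .$$

Each $X_J$ has the law of $X=\prod_{d=\ell-k+1}^{\ell}\chi_d^2/d$ with independent factors. Therefore

$$\mathbb EX^2=\prod_d\frac{d+2}d,\qquad \mathbb EX^{-2}=\prod_d\frac{d^2}{(d-2)(d-4)}.$$

Convexity gives $\mathbb E\bar X^{\pm2}\le\mathbb EX^{\pm2}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{X_J}{\bar X}\le\sqrt{\mathbb EX^2\,\mathbb EX^{-2}}\le\prod_d\frac d{d-4}\le\kappa,\qquad \mathbb E\frac{X_J}{\bar X}\ge\frac{(\mathbb EX_J)^2}{\mathbb E(X_J\bar X)}\ge\frac1{\mathbb EX^2}\ge\frac1\kappa .\quad\square$$

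---

**Algorithm 3** VSP: volume sampling pivoting

**Require:** distributed $A$, rank $k$, integer $1\le t\le\log^*k$

1. Let $\ell=k+3+\lceil8k/\varepsilon\rceil$. Draw Gaussian $H\in\mathbb R^{m\times\ell}$ and $G\in\mathbb R^{n\times\ell}$, and compute $Z=H^TAG$ by a reduction. Abort if ${\rm rank}(Z)<k$.
2. On every processor, draw the same set $K$ from $\mu_{Z^T}$, using the algorithm of [12].
3. Apply Algorithm 2 to $H[:,K]^TA$ to obtain $J$.
4. Apply Algorithm 2 to $A[:,J]^T$ to obtain $I$.
5. Gather $A[I,J]$ by a reduction.

**Ensure:** $k$ columns $J$, $k$ rows $I$, and the pivot block $A[I,J]$

---

**Theorem 3.** *For every layout, VSP performs at most $6t+4$ reductions, of total length $O(k^2\log^{(t)}k+k\log^3(mn))$. If ${\rm rank}(A)\ge k$, then with probability at least $1-\delta$ its output coincides with a random pair whose law $\pi$ satisfies*

$$e^{-\varepsilon}\nu_A(I,J)\le\pi(I,J)\le e^{\varepsilon}\nu_A(I,J)\qquad\text{for all } I,J.$$

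*Proof.* The cost follows from Theorem 2 and $\ell=O(k)$.

Let $\pi$ be the law obtained when steps 3 and 4 sample exactly. By Theorem 2, VSP agrees with this ideal version with probability at least $1-\delta$. Almost surely $H^TA$ and $Z$ have rank at least $k$.

Fix $H$ and apply Lemma 4 to $(H^TA)^T$ and $G$. The law of $K$ is within a factor $\kappa$ of $\mu_{(H^TA)^T}$. By (4), the law of $(K,J)$ is then within a factor $\kappa$ of $\nu_{H^TA}$, so the law of $J$ is within a factor $\kappa$ of $\mu_{H^TA}$.

Now average over $H$ and apply Lemma 4 again. The law of $J$ is within a factor $\kappa^2\le e^\varepsilon$ of $\mu_A$. Given $J$, the set $I$ has law $\mu_{A[:,J]^T}$, and (4) concludes the proof. □

### 4.3 Spectrum preserving and kernel approximation properties of VSP

**Corollary 1.** *Let ${\rm rank}(A)\ge k$ and $f>1$. Each of the following holds for the output of VSP with probability at least $1-\delta-e^\varepsilon/f^2$:*

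1. *the bounds (2) with $F=\sqrt{1+f^2k(n-k)}$;*
2. *$\|A-Q_1Q_1^TA\|_F\le f\sqrt{k+1}\,\|A-A_{opt,k}\|_F$;*
3. *$\|A-A_{\rm CUR}\|_F\le f(k+1)\|A-A_{opt,k}\|_F$.*

*Moreover, let $F'=F\sqrt{1+f^2k(m-k)}$. With probability at least $1-\delta-2e^\varepsilon/f^2$, for all admissible $i$ and $j$,*

$$\sigma_i(A)\le F'\sigma_i(A[I,J]),\qquad \sigma_j(A-A_{\rm CUR})\le F'\sigma_{k+j}(A).$$

*Proof.* The first three statements follow from Theorem 3, Lemma 1 and Markov's inequality.

For the last one we argue as in [17]. Let $U=Q_1[I,:]$, and note that $\mu_{A[:,J]^T}=\mu_{Q_1^T}$. Lemma 1 applied to $Q_1^T$ gives $\|U^{-1}\|_2^2\le1+f^2k(m-k)$, except with probability $e^\varepsilon/f^2$ under $\pi$. Now

$$A[I,J]=UR_{11},\qquad A-A_{\rm CUR}=(\mathcal I-\mathcal Q)(A-Q_1Q_1^TA),$$

where $\mathcal Q=Q_1U^{-1}\mathcal I[I,:]$ is a nonzero projector. Since $\|\mathcal I-\mathcal Q\|_2\le\|\mathcal Q\|_2=\|U^{-1}\|_2$, the claim follows from (2). □

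For $\varepsilon=\delta=0.01$ and $f=2$, the first probability exceeds $0.7$. None of the bounds depends on $P$ or on the layout.

## 5 Parallel cost of VSP and its optimality

### 5.1 Parallel cost

Theorem 3 gives the communication cost (3). On a $P_r\times P_c$ grid, each processor multiplies its block by $H^T$ once, and afterwards works on matrices with $O(k)$ rows. Hence

$$\#flops=O\Big(\frac{kmn}P+tk\big(k+\log(mn)\big)\Big(\frac m{P_r}+\frac n{P_c}\Big)\Big),$$

plus replicated work whose expectation is polynomial in $k$ and $\log(mn)$. The leading term has the same order as for QRTP.

VSP never takes the square root of a quantity that depends on $A$. Pseudoinverses, projectors and the sampler of [12] need only arithmetic operations and comparisons. So VSP belongs to the model of section 2.3.

### 5.2 A lower bound for randomized strategies

The output $J$ has only $k$ words, so one might hope to select pivots for much less than $k^2$. We rule this out using the following result.

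**Sherstov–Storozhenko theorem [25].** *There is an absolute constant $c_0>0$ with the following property. Let $\mathbb F$ be a finite field and $0\le r<s$. Two parties hold $X$ and $Y$ in $\mathbb F^{s\times s}$, respectively. Any protocol with shared randomness that distinguishes ${\rm rank}(X+Y)=r$ from ${\rm rank}(X+Y)=s$, with error at most $1/4$, exchanges at least $c_0r^2\log_2|\mathbb F|$ bits.*

**Theorem 4.** *Let $k\ge20$ and $s=\lceil4k/5\rceil$. Suppose that in some $2s\times2s$ submatrix, one processor holds exactly $s$ full rows, or exactly $s$ full columns, and no other entry. Consider a randomized algorithm in the model of section 2.3 that, for every matrix of rank $k$, returns $k$ independent columns with probability at least $2/3$. Then*

$$\#words\ge c_0k^2/100 .$$

*Proof.* We set all entries outside the submatrix to zero and identify $A$ with the submatrix. The distinguished processor is the first party, and all other processors together are the second. Let $w=\#words$.

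*Step 1: the algorithm must test a function that vanishes in rank $k-1$.* Draw Gaussian $U,V\in\mathbb R^{2s\times(k-1)}$ and $z\in\mathbb R^{2s}$, and a uniform index $j\le2s$. For $\eta>0$, let

$$A_\eta=UV^T+\eta\,z\,e_j^T .$$

Almost surely $A_\eta$ has rank $k$, and every set of $k$ independent columns contains $j$.

Call a deterministic algorithm *blind* if, for almost every $(U,V)$, its path is constant on a neighbourhood of $UV^T$ in $\mathbb R^{2s\times2s}$. For small $\eta$, a blind algorithm has the same output on $A_\eta$ as on $UV^T$, and the latter is independent of $j$.

Suppose that all the deterministic algorithms in our distribution were blind. By dominated convergence, the probability that the output on $A_\eta$ contains $j$ would tend to a limit of at most $k/(2s)\le5/8<2/3$. So one of them is not blind, and we fix it.

Along a path, write each computed quantity as a formal quotient of polynomials in the entries of $A$, without cancellation. Let $h$ be the product of all denominators. The instructions of the path involve no division by zero exactly when $h(A)\ne0$.

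If the numerator of each tested quantity is either the zero polynomial or nonzero at $UV^T$, then the path is constant near $UV^T$. There are countably many paths and tests. Hence there are a path, and a quantity tested on it with numerator $g\not\equiv0$, such that $UV^T$ follows this path and $g(UV^T)=0$ for a set of $(U,V)$ of positive measure. As polynomials,

$$g(A)\not\equiv0,\qquad g(UV^T)\equiv0,\qquad h(UV^T)\not\equiv0 . \tag{10}$$

Deleting the tests from this path leaves a straight-line program for the two parties. It exchanges at most $w$ words. Whenever $h(A)\neq0$, it computes a quantity that vanishes exactly when $g(A)=0$.

*Step 2: reduction to a finite field.* Fix a large integer $Q$. Consider the subring of $\mathbb R$ generated by the constants of this program, by $1/Q!$, and by the inverse of one nonzero coefficient of each of $g(A)$ and $h(UV^T)$. This ring is finitely generated, so its quotient by a maximal ideal is a finite field $\mathbb F$. Its characteristic exceeds $Q$.

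Replacing the constants by their images gives a program over $\mathbb F$ for which (10) still holds. The degrees of $g$ and $h$ are bounded independently of $Q$.

*Step 3: a protocol for the rank of a sum.* Suppose that the split is by rows. For a split by columns, transpose the construction below. Let $r=k-1-s$, so that $k/10\le r<s$.

Given $X,Y\in\mathbb F^{s\times s}$, the parties draw shared uniform matrices $G_1,G_2\in\mathbb F^{s\times s}$ and $G_3\in\mathbb F^{2s\times2s}$, and set

$$A=\begin{bmatrix}G_1&\\&G_2\end{bmatrix}M\,G_3,\qquad M=\begin{bmatrix}X&\mathcal I\\Y&-\mathcal I\end{bmatrix}.$$

Each party forms its half of $A$ without communication, and ${\rm rank}(M)=s+{\rm rank}(X+Y)$. They run the program, with an arbitrary result for any division by zero. They answer "rank $r$" if the computed quantity is zero, and "rank $s$" otherwise.

*Case 1: ${\rm rank}(X+Y)=s$.* Then $M$ is invertible, so $g(A)h(A)$ is a nonzero polynomial in $(G_1,G_2,G_3)$. The answer is correct whenever this polynomial does not vanish.

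*Case 2: ${\rm rank}(X+Y)=r$.* Then ${\rm rank}(A)\le k-1$, so $g(A)=0$ by (10). The answer is correct whenever $h(A)\ne0$.

Over the algebraic closure of $\mathbb F$, a generic product $UV^T$ has $h(UV^T)\ne0$, rank $k-1$, and two halves of rank $s$. The matrix $M$ has the same three ranks. Two pairs of $s$-dimensional subspaces whose sums have equal dimension differ by an invertible linear map. So this product equals $A$ for a suitable $(G_1,G_2,G_3)$ over the closure. Hence $h(A)$ is a nonzero polynomial in $(G_1,G_2,G_3)$.

In both cases, the Schwartz–Zippel lemma bounds the error by $1/4$ once $Q$ is large enough. The protocol exchanges at most $w\lceil\log_2|\mathbb F|\rceil+1$ bits. By the Sherstov–Storozhenko theorem,

$$w\lceil\log_2|\mathbb F|\rceil+1\ge c_0r^2\log_2|\mathbb F| .$$

Letting $Q\to\infty$ gives $w\ge c_0r^2\ge c_0k^2/100$. □

**Corollary 2.** *Let $A$ be distributed on a grid of $P\ge2$ processors with blocks of size at least $2k\times2k$, and let $k\ge\max(20,\log^3(mn))$. In the model of section 2.3, consider selecting columns that satisfy (2) with probability at least $2/3$ whenever ${\rm rank}(A)\ge k$. For every $F\ge\sqrt{1+4k(n-k)}$, the optimal cost is $\Theta(k^2)$ words per processor.*

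*Proof.* Two adjacent blocks contain the submatrix required by Theorem 4. For the upper bound, use VSP with $t=\log^*k$ and $\varepsilon=\delta=0.01$, and apply Corollary 1 with $f=2$. □

## 6 Conclusion

Rank revealing columns and rows can be selected, in any layout, with an amount of communication that depends only polylogarithmically on the size of the matrix. Under the assumptions of Corollary 2, the optimal cost is $\Theta(k^2)$ words. There, the singular value bounds of strong RRQR cost no more, up to a constant, than linear independence. Randomization is necessary: for square matrices in the range of Theorem 1 with $k\le n/\sqrt P$, deterministic selection costs $\Omega(kn/\sqrt P)$ words in every balanced layout.

These results concern the selection of pivots in exact arithmetic. Forming the factors in (1) takes further communication, and VSP does not enforce the entrywise bound on $R_{11}^{-1}R_{12}$ that strong RRQR provides. We have not optimized the constants or studied rounding errors. It remains open whether $O(k^2)$ words can be reached with a constant number of reductions, and whether Theorem 4 extends to all balanced layouts.
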